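\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\WW}{\mathcal W}
\newcommand{\DD}{\mathcal D}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\KK}{\mathcal K}
\newcommand{\Xc}{\mathfrak X_c}
\newcommand{\Xad}{\mathfrak X_{ad}}
\newcommand{\Lip}{\mathrm{Lip}_0}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}

\title{Optimal control of plasticity with inertia:\\ optimality conditions without regularization}
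\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive optimality conditions for the control of elastoplasticity with linear kinematic hardening and inertia. The flow rule is not regularized, and the controls range over an arbitrary convex set. The optimality system contains a local conservation law, which is obtained by reparametrizing time separately at each material point. For the von Mises flow rule, this law supplies the missing transmission condition for the adjoint state at elastic--plastic fronts. Under nondegeneracy assumptions on the fronts, we conclude that the adjoint state is unique, that the solution operator is G\^ateaux differentiable, and that the optimality system is equivalent to the variational inequality for the reduced objective.
\end{abstract}

\section{Introduction}

The subject of this paper is the following control problem of dynamic elastoplasticity at small strain:
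\begin{equation}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad &\Psi(u,\dot u,z)+\frac\alpha2\|f\|_{\Xc}^2,\\
\text{s.t.}\quad &\rho\ddot u-\dive\C(\nabla^su-z)=f,\\
&\dot z\in A(\C\nabla^su-(\C+\B)z),\\
&(u,\dot u,z)(0)=(u_0,v_0,z_0),\\
&f\in\Xad .
\end{aligned}\right.
\end{equation}
The state consists of the displacement $u$ and the plastic strain $z$ of a body $\Omega\subset\R^d$ with density $\rho$. The body is clamped on one part of its boundary and free on the rest. The tensors $\C$ and $\B$ describe elasticity and linear kinematic hardening, and the maximal monotone operator $A$ describes the flow rule. The volume force $f$ is the control. It is taken from a convex subset $\Xad$ of a Hilbert space $\Xc$. Section~\ref{sec:2} lists the exact assumptions.

We first review what is known. Problem \eqref{eq:P}, with $\Xad=\Xc$, is due to Walther \cite{Walther}, who builds on \cite{Groeger,MMW}. He replaces the operator of the state equation by a smoothed Yosida approximation. His main result \cite[Theorem~4.14]{Walther} says that the derivative of the smoothed reduced objective vanishes if and only if an optimality system holds, and that the adjoint state is unique. We are not aware of any optimality conditions for \eqref{eq:P} itself. Without inertia, limits of regularized problems give C-stationarity in the static case \cite{HMW} and weak stationarity in the quasi-static case \cite{Wachsmuth}. More is known when the hysteresis variable is finite-dimensional. The jumps of the adjoint state are studied under regularity assumptions in \cite{BK,Muench}, and strong stationarity for the scalar stop operator is proved in \cite{BC1}. The last result rests on directional differentiability, which can already fail for polyhedral yield sets \cite{BC2}.

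We prove two results for the unregularized problem. The first, Theorem~\ref{thm:nec}, gives an optimality system for every local minimizer and every flow rule admitted in \cite{Walther}, with no additional assumption on the state. The second, Theorem~\ref{thm:main}, concerns the von Mises flow rule. Under nondegeneracy assumptions on the fronts between elastic and plastic zones, it establishes for \eqref{eq:P} the full statement of \cite[Theorem~4.14]{Walther}: differentiability, uniqueness of the adjoint state, and equivalence.

The new condition which makes this possible is a conservation law, local in space and time, for the density of the Hamiltonian. Without it, the system admits controls which are not stationary, even if all sign conditions are imposed. The law also reveals an effect of inertia. At a nondegenerate front which is faster than the elastic waves, the adjoint state is continuous under loading and may jump under unloading. In a rod, these roles are exchanged when the front speed lies between the plastic and the elastic wave speed.

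Several ideas are taken from elsewhere. For ordinary differential equations, a change of time is the classical way to the continuity of the Hamiltonian \cite{DM}. We let this change depend on the material point, which is related to the shift variations for conservation laws in \cite{BM}. Our sign conditions are modeled on the $A_\beta$-stationarity of \cite{HW}. The restrictions on front speeds are known in mechanics \cite{Lee,Ting}, and the tangential mollification used at the fronts is that of Friedrichs and of Lax and Phillips \cite{LP}.

After the preliminaries in Section~\ref{sec:2}, we write the state equation as a symmetric hyperbolic system in Section~\ref{sec:3} and construct variations of its solution. Section~\ref{sec:4} contains the optimality system, the transmission conditions and the uniqueness of the adjoint state. Examples follow in Section~\ref{sec:5}.

\section{Notation and Standing Assumptions}\label{sec:2}

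\paragraph{Notation}
We fix $T>0$ and set $Q:=(0,T)\times\Omega$. Bochner spaces over $(0,T)$ are written $L^2(X)$, $H^1(X)$ and so on. Without a subscript, $(\cdot,\cdot)$ and $\|\cdot\|$ are the scalar product and the norm of $L^2(Q)$, for functions with any finite-dimensional range. Functions in $H^1(L^2(\Omega))$ are taken to be continuous in $t$ for almost every $x$. The space $\Lip$ consists of the real Lipschitz functions on $\overline Q$ which vanish at $t=0$. The symmetric $d\times d$ matrices are denoted by $\Sy$, and $a\odot b:=\frac12(a\otimes b+b\otimes a)$.

\subsection*{Standing Assumptions}
The assumptions on the state equation are those of \cite{Walther}.

\paragraph{Domain}
$\Omega\subset\R^d$ is a bounded Lipschitz domain. The clamped part $\Gamma_D$ of its boundary is closed and has positive measure, and $\overline\Omega\setminus\Gamma_D$ is Gr\"oger regular. (The last property is assumed only in order to quote Theorem~\ref{thm:ex}.) We write $H^1_D$ for the functions in $H^1(\Omega;\R^d)$ which vanish on $\Gamma_D$.

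\paragraph{Coefficients}
The density $\rho>0$ is constant, and $\C,\B:\Sy\to\Sy$ are linear, symmetric and positive definite.

\paragraph{Operators}
By Korn's inequality, the symmetric gradient $\nabla^s$ with domain $H^1_D$ is a closed operator from $L^2(\Omega;\R^d)$ to $L^2(\Omega;\Sy)$, and it has a bounded linear left inverse $\mathfrak U:L^2(\Omega;\Sy)\to H^1_D$. Its Hilbert space adjoint is $-\dive$. The operator $A:\Sy\to2^{\Sy}$ is maximal monotone and acts pointwise.

\paragraph{Initial data}
We have $u_0,v_0\in H^1_D$ and $z_0\in L^2(\Omega;\Sy)$. The stress $\sigma_0:=\C(\nabla^su_0-z_0)$ belongs to the domain of $\dive$. With $q_0:=\sigma_0-\B z_0$, the set-valued function $A(q_0)$ has a square integrable selection.

\paragraph{Optimization problem}
The Hilbert space $\Xc$ is continuously embedded in $H^1(L^2(\Omega;\R^d))$, the set $\Xad\subset\Xc$ is convex, and $\alpha>0$. The function $\Psi$ is Fr\'echet differentiable on $L^2(H^1_D\times L^2(\Omega;\R^d)\times L^2(\Omega;\Sy))$.

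\section{State Equation}\label{sec:3}

We do not differentiate the solution operator in this section. We construct curves which satisfy the flow rule exactly and the remaining equations up to a known residual. A stability estimate then compares them with true solutions.

\subsection{Definition and Transformation}

The only result that we need from \cite{Walther} is the following one; see also \cite{Groeger}.

\begin{theorem}[Existence of a solution, {\cite[Theorem 3.15, Lemmas 3.4 and 3.6]{Walther}}]\label{thm:ex}
For every $T>0$ and $f\in H^1(L^2(\Omega;\R^d))$, the state equation in \eqref{eq:P} has exactly one solution with $u\in H^1(H^1_D)\cap H^2(L^2(\Omega;\R^d))$ and $z\in H^1(L^2(\Omega;\Sy))$.
\end{theorem}

We use the variables $y=(v,\sigma,z)$, where $v=\dot u$ and $\sigma=\C(\nabla^su-z)$. We write $y=S(f)$ and $y_0:=(v_0,\sigma_0,z_0)$. The displacement is left out because our variations do not preserve the compatibility of the strain.

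\begin{definition}[Operators and spaces]
Let $\HH:=L^2(\Omega;\R^d\times\Sy\times\Sy)$. For $y=(v,\sigma,z)$ and $n\in\R^d$ we set
\begin{align*}
My&:=(\rho v,\C^{-1}\sigma,\B z), & Ly&:=-(\dive\sigma,\nabla^sv,0), & \Lambda(n)y&:=-(\sigma n,v\odot n,0),\\
Py&:=\sigma-\B z, & Ek&:=(0,0,-\B^{-1}k), & Rf&:=(f,0,0).
\end{align*}
Further, $\DD:=M\partial_t+L$, $\WW:=H^1(\HH)\cap L^2(D(L))$ and $\WW_0:=\{w\in\WW:w(0)=0\}$.
\end{definition}

The operator $L$ is skew-adjoint in $\HH$, the matrix $\Lambda(n)$ is symmetric, and $PE=I$, $LE=0$. If $\chi$ is Lipschitz on $\overline Q$ and $w\in\WW$, then $\chi w\in\WW$ and
\begin{equation}\label{eq:prod}
\DD(\chi w)=\chi\DD w+N_\chi w,\qquad N_\chi:=\dot\chi M+\Lambda(\nabla\chi).
\end{equation}
The \emph{elastic wave speed} $c_e$ is the smallest number such that $|y\cdot\Lambda(n)y|\le c_e|n|\,y\cdot My$ for all $y$ and $n$.

\begin{definition}[Trajectory]
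A pair $(y,G)\in\WW\times L^2(\HH)$ is a \emph{trajectory} if there is $\xi\in L^2(Q;\Sy)$ with
\[
\DD y+P^*\xi=G,\qquad \xi\in A(Py)\ \text{a.e. in }Q,\qquad y(0)=y_0 .
\]
\end{definition}

In particular, $(S(f),Rf)$ is a trajectory with $\xi=\dot z$.

\subsection{Stability}

For $\psi\in L^2(\HH)$, let $\EE_\psi$ be the set of all $\varphi\in L^2(\HH)$ such that
\begin{equation}\label{eq:E}
\tfrac12(M\varphi(t),\varphi(t))_\HH\le\int_t^T(\psi,\varphi)_\HH\qquad\text{for almost all }t.
\end{equation}
This set is convex and closed, and its elements satisfy
\begin{equation}\label{eq:Ebound}
\|\varphi\|_{L^\infty(t,T;\HH)}\le C\|\psi\|_{L^1(t,T;\HH)}\qquad\text{for all }t\in[0,T).
\end{equation}
Hence it is weakly compact.

\begin{lemma}[Comparison of trajectories]\label{lem:stab}
Any two trajectories $(y_1,G_1)$, $(y_2,G_2)$ satisfy
\[
\|y_1-y_2\|\le C\|G_1-G_2\|\qquad\text{and}\qquad(\psi,y_1-y_2)\le\max_{\varphi\in\EE_\psi}(\varphi,G_1-G_2).
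\]
\end{lemma}

\begin{proof}
Put $w:=y_1-y_2$ and $b:=\xi_1-\xi_2$. Then $\DD w+P^*b=G_1-G_2$ and $b:Pw\ge0$. Testing with $w$ over $(0,t)$ gives the first estimate.

For $\eps>0$ define
\[
B:=\frac{b\otimes b}{(Pw+\eps b):b}\quad\text{where }b\ne0,\qquad B:=0\quad\text{elsewhere}.
\]
Then $0\le B\le1/\eps$ and $B(Pw+\eps b)=b$. The operator $M^{-1}L$ generates a unitary group for the scalar product $(M\cdot,\cdot)_\HH$. Therefore the problem
\[
-\DD\varphi+P^*BP\varphi=\psi,\qquad\varphi(T)=0,
\]
has a mild solution $\varphi\in C(\HH)$. Its energy identity shows that $\varphi\in\EE_\psi$ and $(BP\varphi,P\varphi)\le(\psi,\varphi)\le C$, uniformly in $\eps$. Pairing the equation with $w\in\WW_0$, we obtain
\[
(\varphi,G_1-G_2)-(\psi,w)=(P\varphi,b-BPw)=\eps(BP\varphi,b).
\]
The modulus of the last term is at most $\eps(BP\varphi,P\varphi)^{1/2}(Bb,b)^{1/2}\le C\sqrt\eps\,\|b\|$. Now let $\eps\searrow0$.
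\end{proof}

\subsection{Variations of a Solution}

From now on we fix $f\in\Xad$ and write $y=(v,\sigma,z):=S(f)$ and $q:=Py$.

\begin{definition}[Variation]
A pair $(w,g)\in L^2(\HH)^2$ is a \emph{variation} if there are trajectories $(y_\tau,G_\tau)$ such that $(y_\tau-y)/\tau\to w$ and $(G_\tau-Rf)/\tau\to g$ in $L^2(\HH)$ as $\tau\searrow0$.
\end{definition}

We stay in the graph of $A$ in three ways: along segments, along flows, and by changing time.

\begin{definition}[Branch and tangent field]
A \emph{branch} is a convex set $\BB\subset H^1(L^2(\Omega;\Sy))\times L^2(Q;\Sy)$ which contains $(q,\dot z)$ and whose elements $(k,\eta)$ satisfy $k(0)=q_0$ and $\eta\in A(k)$ a.e.

Let $V\in C^1(\Sy;\Sy)$ be bounded with bounded derivative. Let $W:\Sy\times\Sy\to\Sy$ be continuous and uniformly Lipschitz in its second argument, with $W(\cdot,0)$ bounded. We call $(V,W)$ a \emph{tangent field} if the flow of $k'=V(k)$, $\eta'=W(k,\eta)$ maps the graph of $A$ onto itself.
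\end{definition}

The set $\{(q,\dot z)\}$ is the \emph{trivial branch}. Further examples are given in Lemma~\ref{lem:flow} and Section~\ref{sec:5}.

\begin{lemma}[Local change of time]\label{lem:time}
Let $s\in\Lip$ with $s(T)=0$. For $\tau\ge0$ with $\tau\|\dot s\|_\infty\le\frac12$ put $(\Theta_\tau w)(t,x):=w(t+\tau s(t,x),x)$.
\begin{enumerate}[label=(\roman*)]
\item If $w\in L^2(Q)$, then $\|\Theta_\tau w\|\le\sqrt2\|w\|$ and $\Theta_\tau w\to w$ as $\tau\searrow0$. If also $\dot w\in L^2(Q)$, then $(\Theta_\tau w-w)/\tau\to s\dot w$ in $L^2(Q)$.
\item If $w\in\WW$, then $\Theta_\tau w\in\WW$, $(\Theta_\tau w)(0)=w(0)$, and $\DD\Theta_\tau w=\Theta_\tau\DD w+\tau N_s\Theta_\tau\dot w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $x$, the map $t\mapsto t+\tau s(t,x)$ is a bijection of $[0,T]$ with derivative in $[\frac12,\frac32]$. This gives the bound, and the first limit follows by density of the continuous functions. The second limit follows from $(\Theta_\tau w-w)/\tau=s\int_0^1\Theta_{r\tau}\dot w\,dr$.

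If $w=\beta(t)w_0$ with smooth $\beta$ and $w_0\in D(L)$, then (ii) is \eqref{eq:prod} with $\chi=\beta(t+\tau s)$. The span of these functions is dense in $\WW$, as the cosine series in time shows. On this span, $\Theta_\tau$ is bounded in the norm of $\WW$, by the formula in (ii) and $\partial_t\Theta_\tau w=(1+\tau\dot s)\Theta_\tau\dot w$. So (ii) extends to $\WW$.
\end{proof}

\begin{proposition}[A convex cone of variations]\label{prop:cone}
Let $\BB$ be a branch. Let $\KK$ be the convex cone generated by $\BB-(q,\dot z)$ and by the pairs $(aV(q),aW(q,\dot z))$, where $a\in\Lip$ and $(V,W)$ is a tangent field. Let $\CC$ be the convex cone of all pairs
\begin{equation}\label{eq:cone}
\big(w+s\dot y,\ \DD w+P^*\eta+N_s\dot y+sR\dot f\big)
\end{equation}
with $w\in\WW_0$, $(Pw,\eta)\in\KK$, $s\in\Lip$ and $s(T)=0$. Then every element of $\CC$ is a variation.
\end{proposition}

\begin{proof}
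We first claim that for each $(k,\eta)\in\KK$ there are $(q_\tau,\xi_\tau)$ with $q_\tau(0)=q_0$, $\xi_\tau\in A(q_\tau)$ and
\begin{equation}\label{eq:curve}
\frac{q_\tau-q}\tau\to k\ \text{ in }H^1(L^2(\Omega;\Sy)),\qquad\frac{\xi_\tau-\dot z}\tau\to\eta\ \text{ in }L^2(Q;\Sy).
\end{equation}
For nonnegative multiples of elements of $\BB-(q,\dot z)$ we take a segment in $\BB$. It remains to show that the property survives the addition of one pair $(aV(q),aW(q,\dot z))$.

Write the flow of the tangent field at time $r\in[-1,1]$ as
\[
(k,\eta)\mapsto\big(k+r\tilde V(r,k),\ \eta+r\tilde W(r,k,\eta)\big),
\]
where $\tilde V$ and $\tilde W$ are the averages of $V$ and $W$ along the orbit. The function $\tilde V$ is $C^1$ and bounded with bounded derivatives, and $\tilde W$ is continuous with linear growth. Given $(q_\tau,\xi_\tau)$ as in \eqref{eq:curve}, we apply the flow at time $\tau a(t,x)$. This preserves the graph and the initial value. It adds $a\tilde V(\tau a,q_\tau)$ and $a\tilde W(\tau a,q_\tau,\xi_\tau)$ to the difference quotients. By the chain rule and dominated convergence, these terms tend to $aV(q)$ and $aW(q,\dot z)$ in the norms of \eqref{eq:curve}. The claim follows by induction.

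Now let $w,\eta,s$ be as in \eqref{eq:cone}, and use \eqref{eq:curve} with $k=Pw$. The function
\[
\tilde y_\tau:=y+\tau w+E(q_\tau-q-\tau Pw)
\]
satisfies $P\tilde y_\tau=q_\tau$ and $(\tilde y_\tau-y)/\tau\to w$ in $\WW$. Hence $\DD\tilde y_\tau+P^*\xi_\tau=Rf+\tau g_\tau$ with $g_\tau\to\DD w+P^*\eta$. Since $A$ acts pointwise, $\Theta_\tau\xi_\tau\in A(P\Theta_\tau\tilde y_\tau)$. By Lemma~\ref{lem:time}(ii),
\[
y_\tau:=\Theta_\tau\tilde y_\tau,\qquad G_\tau:=R\Theta_\tau f+\tau\Theta_\tau g_\tau+\tau N_s\Theta_\tau\dot{\tilde y}_\tau
\]
is a trajectory. By Lemma~\ref{lem:time}(i), its difference quotients converge to \eqref{eq:cone}.
\end{proof}

\begin{remark}[The role of inertia]
The residual $N_s\dot y$ contains the force $-\dot\sigma\nabla s$, which is only square integrable in time. Lemma~\ref{lem:stab} controls such forces because $\rho>0$. The usual Lipschitz estimate for the quasi-static problem needs a time derivative of the load.
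\end{remark}

\section{Optimal Control}\label{sec:4}

We put $\Psi_\sigma(v,\sigma,z):=\Psi(\mathfrak U(\C^{-1}\sigma+z),v,z)$. Then \eqref{eq:P} consists in minimizing the reduced objective $F:=\Psi_\sigma\circ S+\frac\alpha2\|\cdot\|_{\Xc}^2$ over $\Xad$. We denote the gradient of $\Psi_\sigma$ at $y$ by $\psi\in L^2(\HH)$.

\subsection{Optimality Conditions}

\begin{definition}[Stationary control]
The control $f$ is \emph{stationary} if
\[
\limsup_{\tau\searrow0}\frac{F(f+\tau(\tilde f-f))-F(f)}{\tau}\ge0\qquad\text{for all }\tilde f\in\Xad .
\]
\end{definition}

Every local minimizer is stationary.

\begin{theorem}[Optimality conditions for \eqref{eq:P}]\label{thm:nec}
Let $f$ be stationary and let $\BB$ be any branch. Then there are $\varphi=(\varphi_1,\varphi_2,\varphi_3)\in L^\infty(\HH)$ and $m\in L^\infty(L^2(\Omega;\Sy))$ such that the following system holds for all $w\in\WW_0$, all $a,s\in\Lip$ and all tangent fields $(V,W)$.
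\begin{subequations}\label{eq:sys}

\medskip\noindent State equation:
\begin{equation}
\DD y+P^*\dot z=Rf,\qquad\dot z\in A(q),\qquad q=Py,\qquad y(0)=y_0.
\end{equation}
Adjoint equation:
\begin{align}
(\varphi,\DD w)+(m,P\dot w)&=(\psi,w),\label{eq:adj}\\
\big(m,\partial_t(aV(q))\big)&=\big(P\varphi,aW(q,\dot z)\big).\label{eq:tan}
\end{align}
Conservation law:
\begin{equation}\label{eq:cons}
(\varphi,N_s\dot y)+(\varphi_1,s\dot f)=(\psi,s\dot y).
\end{equation}
Sign conditions:
\begin{equation}\label{eq:sign}
\varphi\in\EE_\psi,\qquad(m,\dot k-\dot q)\ge(P\varphi,\eta-\dot z)\quad\forall(k,\eta)\in\BB.
\end{equation}
Gradient inequality:
\begin{equation}\label{eq:grad}
(\varphi_1,\tilde f-f)+\alpha(f,\tilde f-f)_{\Xc}\ge0\quad\forall\tilde f\in\Xad.
\end{equation}
\end{subequations}
\end{theorem}

\begin{proof}
\emph{Step 1: existence of a multiplier.}
Let $(w,g)\in\CC$, with associated trajectories $(y_\tau,G_\tau)$, and let $h$ belong to the convex cone generated by $\Xad-f$. The first estimate of Lemma~\ref{lem:stab} gives
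\[
F(f+\tau h)-F(f)=(\psi,y_\tau-y)+(\psi,S(f+\tau h)-y_\tau)+\tau\alpha(f,h)_{\Xc}+o(\tau).
\]
We apply the second estimate to the second term and divide by $\tau$. Stationarity yields
\[
\max_{\varphi\in\EE_\psi}\Big\{(\psi,w)+(\varphi,Rh-g)+\alpha(f,h)_{\Xc}\Big\}\ge0 .
\]
The expression in braces is linear in $(w,g,h)$, which ranges over a convex set. It is affine and weakly continuous in $\varphi$, which ranges over a weakly compact convex set. In this situation the maximum over $\varphi$ and the infimum over $(w,g,h)$ commute \cite{Fan}. Thus one $\varphi\in\EE_\psi$ makes the expression nonnegative for all $(w,g,h)$. The choice $(w,g)=0$ gives \eqref{eq:grad}, and $h=0$ gives
\begin{equation}\label{eq:polar}
(\varphi,g)\le(\psi,w)\qquad\text{for all }(w,g)\in\CC.
\end{equation}

\emph{Step 2: evaluation of \eqref{eq:polar}.}
Define
\begin{equation}\label{eq:m}
m(t):=\varphi_3(t)-\B^{-1}\int_t^T\psi_3 .
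\end{equation}
This formula is equivalent to \eqref{eq:adj} for the test functions of the form $w=Ek$. If $w\in\WW_0$ and $Pw=0$, then $\pm(w,\DD w)\in\CC$, so \eqref{eq:adj} holds for $w$ as well. Since $w=EPw+(w-EPw)$, it holds on all of $\WW_0$.

Given \eqref{eq:adj}, the inequality \eqref{eq:polar} for the element \eqref{eq:cone} reads
\[
(m,P\dot w)-(P\varphi,\eta)+(\psi,s\dot y)-(\varphi,N_s\dot y)-(\varphi_1,s\dot f)\ge0 .
\]
Here $(Pw,\eta)\in\KK$ and $s$ vary independently, and $a$ and $s$ may change sign. Therefore \eqref{eq:polar} is equivalent to the combination of \eqref{eq:adj}, \eqref{eq:tan}, the inequality on $\BB$ in \eqref{eq:sign}, and \eqref{eq:cons} for $s(T)=0$.

\emph{Step 3: the final time.}
For general $s\in\Lip$ we use \eqref{eq:cons} with $s\min\{1,(T-t)/\delta\}$. By \eqref{eq:Ebound}, the term containing the derivative of the cut-off is bounded by
\[
\frac C\delta\|\psi\|_{L^1(T-\delta,T;\HH)}\|\dot y\|_{L^1(T-\delta,T;\HH)}\le C\|\psi\|\,\|\dot y\|_{L^2(T-\delta,T;\HH)},
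\]
which tends to zero with $\delta$.
\end{proof}

\begin{remark}[Strong form]
Equations \eqref{eq:adj} and \eqref{eq:cons} are the weak forms of
\begin{align*}
-\partial_t(M\varphi+P^*m)-L\varphi&=\psi,\\
\partial_t(\varphi\cdot M\dot y)-\nabla\cdot(\dot\sigma\varphi_1+\varphi_2\dot v)&=\varphi_1\cdot\dot f-\psi\cdot\dot y,
\end{align*}
with zero final values and, in the second equation, zero flux through $\partial\Omega$. The quantity $\varphi\cdot M\dot y$ is the density of the Hamiltonian. Formally, $\varphi\in\EE_\psi$ means $-\int_t^T\!\int_\Omega\dot m:P\varphi\ge0$, which is an integrated C-stationarity condition.
\end{remark}

The converse of Theorem~\ref{thm:nec} reduces to a linear uniqueness question.

\begin{definition}[Regular control]
The \emph{homogeneous system} is \eqref{eq:adj}--\eqref{eq:cons} with $\psi=0$. We call $f$ \emph{regular} if its only square integrable solution is $(\varphi,m)=0$.
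\end{definition}

\begin{proposition}[Differentiability at regular controls]\label{prop:reg}
Let $f$ be regular. Then $S:H^1(L^2(\Omega;\R^d))\to L^2(\HH)$ is G\^ateaux differentiable at $f$. The equations \eqref{eq:adj}--\eqref{eq:cons} have exactly one square integrable solution. It satisfies \eqref{eq:sign} for every branch, and
\begin{equation}\label{eq:Fprime}
F'(f)h=(\varphi_1,h)+\alpha(f,h)_{\Xc}\qquad\text{for all }h\in\Xc .
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness is the definition of regularity. Existence and \eqref{eq:sign} follow from Theorem~\ref{thm:nec}, applied with $\{f\}$ in place of $\Xad$.

Extend $f$ constantly to $[0,2T]$. Form the cone $\CC$ of the trivial branch on this interval and restrict its elements to $[0,T]$. This gives a linear space $\CC_0$ of variations. All test functions of \eqref{eq:adj}--\eqref{eq:cons} extend to $[0,2T]$ by reflection, and then $s(2T)=0$. We apply Step~2 above to the extensions of $\varphi$ and $\psi$ by zero. It shows that $\varphi$, with $m$ from \eqref{eq:m}, solves \eqref{eq:adj}--\eqref{eq:cons} if and only if
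\begin{equation}\label{eq:C0}
(\varphi,g)=(\psi,w)\qquad\text{for all }(w,g)\in\CC_0 .
\end{equation}
Regularity therefore means that the second components of $\CC_0$ are dense in $L^2(\HH)$.

By Lemma~\ref{lem:stab}, $\|w\|\le C\|g\|$ on $\CC_0$. So $g\mapsto w$ extends to a bounded linear operator $\mathcal T$ on $L^2(\HH)$. The same lemma gives, for $(w,g)\in\CC_0$,
\[
\limsup_{\tau\searrow0}\Big\|\frac{S(f+\tau h)-y}\tau-\mathcal Tg\Big\|\le C\|Rh-g\| .
\]
Letting $g\to Rh$, we obtain $S'(f)h=\mathcal TRh$. By \eqref{eq:C0}, $(\psi,\mathcal TRh)=(\varphi,Rh)$, which proves \eqref{eq:Fprime}.
\end{proof}

\subsection{Elastic--Plastic Fronts}

\begin{assumption}[Standing assumption for the rest of Section~\ref{sec:4}]
Let $A=\partial I_K$ with $K=\{k\in\Sy:|k^D|\le\gamma\}$ and $\gamma>0$. Here $k^D$ is the deviator if $d\ge2$, and $k^D:=k$ if $d=1$.
\end{assumption}

Then $\dot z=\lambda q^D$, where $\lambda\ge0$ vanishes on $\{|q^D|<\gamma\}$. We call a set \emph{elastic} if $|q^D|<\gamma$ on it (for almost all $x$ and all $t$), and \emph{plastic} if $\lambda>0$ a.e.\ on it. We abbreviate
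\[
\phi:=P\varphi,\qquad\Pi:=I-\gamma^{-2}q^D\otimes q^D .
\]

\begin{lemma}[Adjoint flow rule]\label{lem:flow}
If $(\varphi,m)$ is square integrable and satisfies \eqref{eq:tan}, then
\begin{equation}\label{eq:flow}
\lambda\,q^D:\phi=0,\qquad(\Pi m)(t)=\int_t^T(\lambda\phi^D-\dot\Pi m)\qquad\text{a.e. in }Q.
\end{equation}
For almost every $x$, the function $m(\cdot,x)$ is constant on every interval on which $|q^D(\cdot,x)|<\gamma$.
\end{lemma}

\begin{proof}
The values of $A$ are cones, so $V=0$, $W(k,\eta)=\eta$ is a tangent field. This gives the first identity.

Next suppose that the flow $\Phi_r$ of $V$ maps $K$ onto itself. If $\eta\in A(k)$, then the function $\eta:\Phi_{-r}(\cdot)$ attains its maximum over $K$ at $\Phi_r(k)$. Hence its gradient $\Phi_r'(k)^{-\top}\eta$ at this point belongs to $A(\Phi_r(k))$. As a function of $r$, this gradient solves $\eta'=-V'(\Phi_r(k))^\top\eta$. Thus $V$ and $W(k,\eta)=-V'(k)^\top\eta$ form a tangent field.

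For fixed $e\in\Sy$ we take $V(k)=e-\gamma^{-2}(k^D:e)k^D$, cut off smoothly for $|k^D|>2\gamma$. This field is tangent to $\partial K$, and $V(q)=\Pi e$. By the first identity,
\[
\phi:W(q,\dot z)=\lambda\gamma^{-2}\big((\phi^D:e)|q^D|^2+(q^D:e)(q^D:\phi)\big)=\lambda\phi^D:e .
\]
So \eqref{eq:tan} is the weak form of the second identity. Where $|q^D|<\gamma$, the matrix $\Pi$ is invertible and $\lambda=0$. There $m$ is locally absolutely continuous in time, and $\Pi\dot m=0$.
\end{proof}

\begin{definition}[Front]\label{def:front}
A \emph{front} is a graph $\Sigma=\{t=\vartheta(x)\}$ over an open subset of $\Omega$, with $\vartheta\in C^2$, which has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Near $\Sigma$, one side is elastic and the other is plastic, and $y$ is $C^2$ up to $\Sigma$ from each side.
\item On $\Sigma$, the matrix $N:=M-\Lambda(\nabla\vartheta)$ is invertible and $\kappa:=q^D:PN^{-1}P^*q^D\ne0$.
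\end{enumerate}
We set $\iota:=1$ if the later side is plastic (\emph{loading}) and $\iota:=-1$ otherwise (\emph{unloading}). Traces are marked by $el$ and $pl$, and $[\,\cdot\,]$ is the later trace minus the earlier one. The front is \emph{nondegenerate} if $\lambda^{pl}>0$ wherever $\iota\kappa>0$.
\end{definition}

In the coordinates $(r,x)$ with $r=t-\vartheta(x)$ we have $\DD=N\partial_r+\sum_i\Lambda(e_i)\partial_i$. Neither $f$ nor the tangential derivatives of $y$ jump at $r=0$. The state equation and $q^D:\dot q^{pl}=0$ therefore give
\begin{equation}\label{eq:RH}
N[\dot y]=-\iota\lambda^{pl}P^*q^D,\qquad q^D:\dot q^{el}=\kappa\lambda^{pl}.
\end{equation}
Since $\iota\,q^D:\dot q^{el}\ge0$, we must have $\lambda^{pl}=0$ where $\iota\kappa<0$. Nondegeneracy thus asks that $\lambda^{pl}$ vanish only where it is forced to. For $d=1$ and a front of speed $c=1/|\vartheta'|$, one finds
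\begin{equation}\label{eq:kappa}
\kappa=\gamma^2(\B+\C)\frac{c^2-c_p^2}{c^2-c_e^2},\qquad c_e^2=\frac\C\rho,\qquad c_p^2:=\frac{\B}{\B+\C}\,c_e^2 ,
\end{equation}
and (ii) means $c\notin\{c_p,c_e\}$.

\begin{proposition}[Transmission conditions]\label{prop:trans}
Let $(\varphi,m)$ be a square integrable solution of \eqref{eq:adj}--\eqref{eq:cons} and let $\Sigma$ be a front. Then $\varphi$ and $m$ have one-sided traces in $H^{-1}_{loc}$, and there is a scalar $\nu\in H^{-1}_{loc}$ with
\begin{equation}\label{eq:trans}
[m]=\nu q^D,\qquad N[\varphi]=-\nu P^*q^D,\qquad q^D:\phi^{pl}=0,\qquad\lambda^{pl}\nu=0 .
\end{equation}
If $\Sigma$ is nondegenerate, then all functions $\varphi^{el},\varphi^{pl},\nu$ which obey the last three relations satisfy
\begin{equation}\label{eq:diss}
[\varphi\cdot N\varphi]=-\iota\kappa\nu^2\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We work locally in the coordinates $(r,x)$. Let $\mathcal Z$ be the space of $L^2$ functions whose $r$-derivative is square integrable with values in $H^{-1}$. Its elements are continuous in $r$ with values in $H^{-1}$, and it is stable under multiplication by $C^1$ functions. By \eqref{eq:adj} and \eqref{eq:flow}, the functions $\zeta:=N\varphi+P^*m$ and $\Pi m$ belong to $\mathcal Z$ across $r=0$.

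On the elastic side, $m$ does not depend on $r$. On the plastic side, $m=\Pi m+\mu q^D$ with a scalar $\mu$, and $q^D:\phi=0$ gives
\[
(q^D:PN^{-1}P^*q^D)\,\mu=q^D:PN^{-1}(\zeta-P^*\Pi m).
\]
As $\kappa\ne0$, the functions $m$ and $\varphi=N^{-1}(\zeta-P^*m)$ belong to $\mathcal Z$ on each side. From $[\Pi m]=0$ and $[\zeta]=0$ we obtain the first two relations, and the third is the trace of $q^D:\phi=0$. They imply
\begin{equation}\label{eq:phiel}
q^D:\phi^{el}=\iota\kappa\nu .
\end{equation}
By \eqref{eq:cons}, the function $r\mapsto\int b(x)\,\varphi\cdot N\dot y\,dx$ is absolutely continuous for every test function $b$. Together with \eqref{eq:RH}, this gives
\[
0=[\varphi\cdot N\dot y]=N[\varphi]\cdot\dot y^{pl}+\varphi^{el}\cdot N[\dot y]=-\nu\,q^D:\dot q^{pl}-\iota\lambda^{pl}q^D:\phi^{el}=-\kappa\lambda^{pl}\nu ,
\]
which is the fourth relation. Finally, by \eqref{eq:phiel},
\[
[\varphi\cdot N\varphi]=(\varphi^{el}+\varphi^{pl})\cdot N[\varphi]=-\nu\,q^D:\phi^{el}=-\iota\kappa\nu^2 .
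\]
On a nondegenerate front, $\nu=0$ wherever $\iota\kappa>0$.
\end{proof}

\subsection{Uniqueness of the Adjoint State}

Let $(\varphi,m)$ be a square integrable solution of the homogeneous system. Then $m=\varphi_3$ by \eqref{eq:m}. We extend both functions by zero for $t>T$. Since the test functions are free at $t=T$, the extension solves the homogeneous system on any longer interval, for any $H^1$ extension of $f$. Testing \eqref{eq:adj} with $\beta(t)w_0$, where $w_0\in D(L)$, and using $L^*=-L$, we get
\begin{equation}\label{eq:int}
\int_t^T\varphi\in D(L),\qquad L\int_t^T\varphi=M\varphi(t)+P^*m(t)\qquad\text{for almost all }t.
\end{equation}
The next two lemmas establish the local energy inequality
\begin{equation}\label{eq:LEI}
(N_\chi\varphi,\varphi)\le0
\end{equation}
for suitable $\chi\in\Lip$ with $\chi\ge0$.

\begin{lemma}[Energy inequality inside a zone]\label{lem:bulk}
Let $\dot q$ and $\dot z$ be bounded, and let $\delta>0$. Suppose that for almost every $(t,x)\in Q$ with $\chi(t,x)>0$, either $m(\cdot,x)$ is constant on $(t,t+\delta)$, or $(q^D:\phi)(\cdot,x)=0$ a.e.\ on $(t,t+\delta)$. Then \eqref{eq:LEI} holds.
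\end{lemma}

\begin{proof}
For $\eps<\delta$ write $w_\eps(t):=\frac1\eps\int_t^{t+\eps}w$. The values of $\Pi$ for $t>T$ play no role, and we take them to be $\Pi(T)$. By \eqref{eq:int}, $\varphi_\eps\in\WW$ and $\DD\varphi_\eps=-P^*\dot m_\eps$. Since $\varphi_\eps(T)=0$ and $\chi(0)=0$, integration by parts and \eqref{eq:prod} give
\[
(N_\chi\varphi_\eps,\varphi_\eps)=-2(\chi\varphi_\eps,\DD\varphi_\eps)=2(\chi\phi_\eps,\dot m_\eps).
\]
At points of the first kind, $\dot m_\eps=0$. At the other points, $\Pi\phi=\phi$ on $(t,t+\delta)$. As $\Pi$ is Lipschitz in time, this implies $|(I-\Pi)\phi_\eps|\le C\eps|\phi|_\eps$. Moreover $\eps\dot m_\eps=m(\cdot+\eps)-m\to0$ in $L^2(Q)$. Hence $(I-\Pi)\phi_\eps:\dot m_\eps$ does not contribute in the limit. By \eqref{eq:flow},
\[
\Pi\dot m_\eps=\frac{(\Pi m)(\cdot+\eps)-\Pi m}\eps-\frac{\Pi(\cdot+\eps)-\Pi}\eps\,m(\cdot+\eps)\ \to\ -\lambda\phi^D\qquad\text{in }L^2(Q).
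\]
So $(N_\chi\varphi,\varphi)$ is the integral of $-2\chi\lambda|\phi^D|^2$ over the points which are not of the first kind.
\end{proof}

\begin{lemma}[Energy inequality at a front]\label{lem:front}
Every point of a nondegenerate front has a neighborhood such that \eqref{eq:LEI} holds for all $\chi\ge0$ with compact support in it.
\end{lemma}

\begin{proof}
On the elastic side, $\DD\varphi=0$. On the plastic side, let $O$ be a $C^1$ matrix field whose columns form a basis of $\{e:q^D:Pe=0\}$, and write $\varphi=O\tilde\varphi$. There $\Pi PO=PO$ and $\Pi\dot m=-\lambda\phi^D$, so that $O^\top\DD\varphi=\lambda O^\top P^*\phi^D$.

We reflect the side $r<0$ and combine $\varphi$ on the elastic side and $\tilde\varphi$ on the plastic side into one function $U$ on $r>0$. It satisfies
\[
A_0\partial_rU+\sum_iA_i\partial_iU\in L^2,\qquad A_0=\pm\operatorname{diag}(N,-O^\top NO),
\]
with $C^1$ coefficients. The matrix $A_0$ is invertible near $r=0$. Indeed, $O^\top NOe=0$ means $NOe=\mu P^*q^D$ for some $\mu\in\R$, and then $0=q^D:POe=\mu\kappa$, so $e=0$.

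By Proposition~\ref{prop:trans}, the trace of $U$ satisfies $[\varphi]=0$ if $\iota\kappa>0$, and $O^\top N[\varphi]=0$ if $\iota\kappa<0$. In both cases this is a linear condition of constant rank with $C^1$ coefficients. After a $C^1$ change of basis depending only on $x$, it says that the trace takes values in a fixed subspace. After multiplying the system by an invertible matrix, we may also assume $A_0=I$.

Let $J_n$ be standard mollifiers in $x$. Then $J_nU$ is locally $H^1$ up to $r=0$ and satisfies the boundary condition. By Friedrichs' lemma, $A_i\partial_iJ_nU-J_n(A_i\partial_iU)\to0$ locally in $L^2$, up to $r=0$. So $J_nU\to U$ in the graph norm of the system.

Undoing the transformations, we obtain functions $\varphi^n$ which are $H^1$ on each side and whose traces obey the last three relations in \eqref{eq:trans}. On each side, locally, $\varphi^n\to\varphi$ in $L^2$ and $\varphi^n\cdot\DD\varphi^n\to\lambda|\phi^D|^2$ in $L^1$. Integration by parts on both sides gives
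\[
(N_\chi\varphi^n,\varphi^n)=-2\int_{\{r\ne0\}}\chi\,\varphi^n\cdot\DD\varphi^n-\int_{\{r=0\}}\chi\,[\varphi^n\cdot N\varphi^n]\,dx .
\]
We use \eqref{eq:diss} and let $n\to\infty$.
\end{proof}

We consider three configurations. The first allows rough fronts which may touch each other and the boundary, provided that they are fast. The second allows smooth fronts in the interior, fast or slow. The third concerns rods and allows corners as well as the creation and extinction of zones.

\begin{definition}[Nondegenerate state]\label{def:nondeg}
The state $y$ is \emph{nondegenerate} if one of the following conditions holds.
\begin{enumerate}[label=(\Roman*)]
\item The rates $\dot q,\dot z$ are bounded. There are Lipschitz functions $0=\vartheta_0\le\dots\le\vartheta_n=T$ on $\overline\Omega$ with $c_e|\nabla\vartheta_j|\le1$, and open sets $\omega_j\subset\{x\in\Omega:\vartheta_{j-1}(x)<\vartheta_j(x)\}$, such that the layer $\{\vartheta_{j-1}<t<\vartheta_j\}$ is elastic over $\omega_j$ and plastic over $\Omega\setminus\omega_j$. Moreover,
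\begin{equation}\label{eq:transv}
\liminf_{\eps\searrow0}\frac{\gamma-|q^D(\vartheta_j(x)-\eps,x)|}\eps>0\qquad\text{for almost all }x\in\omega_j .
\end{equation}
\item The rates $\dot q,\dot z$ are bounded. For some $H^1$ extension of $f$ beyond $T$, every point of $(0,T]\times\overline\Omega$ lies on a nondegenerate front, or has a neighborhood in $\R\times\overline\Omega$ which is elastic or plastic.
\item $\Omega=(0,\ell)$, and there are times $0=t_0<\dots<t_n=T$ such that on each $[t_{i-1},t_i]$ there are continuous curves $0\equiv X_0\le\dots\le X_k\equiv\ell$ with the following properties. On the open interval the curves are disjoint, and $X_1,\dots,X_{k-1}$ are $C^2$ functions with nonzero derivative which parametrize nondegenerate fronts. Each cell
\[
\{(t,x):t_{i-1}<t\le t_i,\ X_{j-1}(t)<x<X_j(t)\}
\]
is elastic or plastic. If $X_{j-1}(t_i)=X_j(t_i)$, then one of these two curves is faster than the waves in the cell between them, that is, faster than $c_e$ or $c_p$, respectively.
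\end{enumerate}
\end{definition}

We arrive at the counterpart of \cite[Theorem~4.14]{Walther} for the unregularized problem.

\begin{theorem}[Equivalence for the von Mises flow rule]\label{thm:main}
Let $f\in\Xad$ have a nondegenerate state. Then $f$ is regular. In particular, $S$ and $F$ are G\^ateaux differentiable at $f$, and
\[
F'(f)(\tilde f-f)\ge0\qquad\text{for all }\tilde f\in\Xad
\]
holds if and only if the optimality system \eqref{eq:sys} has a solution $(\varphi,m)$. This solution is unique and does not depend on the branch.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reg}, we only have to show that a solution of the homogeneous system vanishes.

\emph{Case (I).}
We argue by backward induction and assume that $\varphi=0$ for $t>\vartheta_j(x)$. By Lemma~\ref{lem:flow}, on the $j$th layer over $\omega_j$ we have $m=m_0(x)$ with $m_0\in L^2_{loc}(\omega_j)$ and $\Pi(\vartheta_j)m_0=0$. Thus $m_0=\nu q^D(\vartheta_j)$, where $\nu$ vanishes unless $|q^D(\vartheta_j)|=\gamma$. We show that $\nu=0$.

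Let $b\in C_c^\infty(\omega_j)$, choose $\delta>0$ with $\vartheta_j-\vartheta_{j-1}>2\delta$ on its support, and put $s:=b(x)(t-\vartheta_j(x)+\delta)_+/\delta$. For $\eps<\delta$ let $\Delta_\eps w:=(w-w(\cdot-\eps))/\eps$. We test \eqref{eq:adj} with $s\Delta_\eps y\in\WW_0$. The state equation and \eqref{eq:prod} give
\[
(\varphi,N_s\Delta_\eps y+sR\Delta_\eps f)-(s\phi,\Delta_\eps\dot z)+(m,\partial_t(s\Delta_\eps q))=0 .
\]
The first term tends to zero by the conservation law. The second vanishes, because $(t,x)$ and $(t-\eps,x)$ both lie in the elastic part of the layer wherever $s\phi\ne0$. The third equals $\int b\nu g_\eps\,dx$, where $g_\eps:=q^D(\vartheta_j):(\Delta_\eps q)(\vartheta_j)$, and $g_\eps:=0$ if $\vartheta_j<\eps$.

The functions $g_\eps$ are uniformly bounded. Let $g$ be a weak-$*$ limit of a subsequence. Then $\int b\nu g\,dx=0$ for all $b$, so $\nu g=0$. Where $\nu\ne0$ we have $g_\eps\ge\gamma(\gamma-|q^D(\vartheta_j-\eps)|)/\eps$ for small $\eps$. By \eqref{eq:transv} and Fatou's lemma, $g>0$ a.e.\ on this set. Hence $\nu=0$.

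For $t>\vartheta_{j-1}(x)$ we now have $m=0$ over $\omega_j$ and $q^D:\phi=0$ over $\Omega\setminus\omega_j$. Lemma~\ref{lem:bulk} therefore applies to $\chi=e^t(t-\vartheta_{j-1}(x))_+$. Since $N_\chi\ge(\dot\chi-c_e|\nabla\chi|)M\ge\chi M$, we obtain $\varphi=0$ for $t>\vartheta_{j-1}(x)$.

\emph{Case (II).}
We work on the longer time interval. By Lemmas~\ref{lem:flow}, \ref{lem:bulk} and~\ref{lem:front}, inequality \eqref{eq:LEI} holds near every point of $(0,T]\times\overline\Omega$. It is linear in $\chi$. By a partition of unity it thus holds for $\chi=(t-\delta)_+$ with any $\delta>0$. This means $\int_\delta^T(M\varphi,\varphi)_\HH\le0$.

\emph{Case (III).}
Let $t_*\ge0$ be minimal such that $\varphi=0$ for $t>t_*$, and suppose that $t_{i-1}<t_*\le t_i$. We cut the cells off at $t_*$. For each cell put $Y:=\R^3$ if it is elastic and $Y:=\ker P$ if it is plastic. By Lemma~\ref{lem:flow}, in the cell
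\[
\varphi\in Y\qquad\text{and}\qquad e\cdot\DD\varphi=0\quad\text{for all }e\in Y .
\]
This remains true across the top side $t=t_*$. For a plastic cell the reason is $e\cdot P^*\dot m=0$. For an elastic cell, $\Pi(t_*)\ne0$ on the top side, so \eqref{eq:flow} forces $m=0$ directly below it.

Choose an $M$-orthonormal basis of $Y$ which diagonalizes the form $e\cdot\Lambda(1)e$. The diagonal entries $c_l$ are $0,\pm c_e$ in an elastic cell and $\pm c_p$ in a plastic cell. The coordinates $p_l$ of $\varphi$ satisfy $\partial_tp_l+c_l\partial_xp_l=0$. They are therefore constant along the segments of speed $c_l$ in the cell, and they vanish on the segments which reach the top side. They also have $L^2_{loc}$ traces on the curves, except for the family $c_l=0$ at the ends of the rod, which never meets these ends.

Call a trace \emph{incoming} if its segment enters the cell as time increases, and \emph{outgoing} otherwise. On a front $X_j$, inequality \eqref{eq:diss} reads
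\[
\sum_{\text{outgoing}}|1-c_l/X_j'|\,p_l^2\le\sum_{\text{incoming}}|1-c_l/X_j'|\,p_l^2 ,
\]
where the sums run over both sides. At an end of the rod, \eqref{eq:int} gives $\varphi_1=0$ or $\varphi_2=0$, hence $\sum_lc_lp_l^2=-2\varphi_1\varphi_2=0$. So on every curve the outgoing traces vanish wherever the incoming ones do.

Choose $\delta\in(0,t_*-t_{i-1})$ so small that, during $(t_*-\delta,t_*)$, a segment can join the two curves of a cell only if these curves meet at $t_*$. No segment returns to its own curve, because $X_j'-c_l$ does not change sign. We say that a curve \emph{depends} on a neighboring curve if a segment leads from the former to the latter as time increases in this interval.

Two curves cannot depend on each other. They would meet at $t_*$, and at the curve which is faster than the waves, the traces from the enclosed cell are all incoming or all outgoing. As the curves are linearly ordered, the dependence relation has no cycles. By induction along this relation, all incoming and outgoing traces vanish on $(t_*-\delta,t_*)$. Almost every segment ends on a curve or on a top side, so $\varphi=0$ for $t>t_*-\delta$. This contradicts the choice of $t_*$. Hence $t_*=0$.
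\end{proof}

\begin{remark}[Scope of the equivalence]
Theorem~\ref{thm:nec} holds at every stationary control, whereas we prove the converse only at regular controls. For $d\ge2$, Definition~\ref{def:nondeg} does not cover fronts whose speed crosses a wave speed, nor slowly moving fronts which meet $\partial\Omega$. We do not know whether such controls are regular.
\end{remark}

\section{Examples}\label{sec:5}

We first spell out \eqref{eq:tan} and \eqref{eq:sign} for some flow rules. Then we show that the conservation law is independent of the other conditions, and that the adjoint state can jump under loading.

\paragraph{Flow rules and branches}
If $A$ is single-valued, Lipschitz and $C^1$, then $V=e$, $W(k,\eta)=A'(k)e$ is a tangent field for each $e\in\Sy$. So \eqref{eq:tan} gives the classical relation $-\dot m=A'(q)^\top P\varphi$ with $m(T)=0$.

Let $A=\partial I_K$ with an arbitrary closed convex set $K$, for instance the Tresca set. The first two paragraphs of the proof of Lemma~\ref{lem:flow} remain valid. They give $P\varphi:\dot z=0$ and
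\[
\partial_t(m:V(q))=m:V'(q)\dot q+\dot z:V'(q)P\varphi,\qquad(m:V(q))(T)=0,
\]
for every $V$ whose flow preserves $K$. For a measurable set $\beta\subset Q$ containing $\{\dot z\ne0\}$, we obtain a branch from the conditions
\[
k(0)=q_0,\qquad k=q,\ \eta\in A(q)\ \text{ on }\beta,\qquad k\in K,\ \eta=0\ \text{ on }Q\setminus\beta .
\]
For this branch, \eqref{eq:sign} says that $P\varphi$ lies in the tangent cone of $K$ at $q$ a.e.\ on $\beta$, and that $(m,\dot k-\dot q)\ge0$ for all such $k$.

\paragraph{The conservation law cannot be omitted}
Let $\Omega=(0,\pi/2)$, $\Gamma_D=\{0\}$, $T=3$, $K=[-1,1]$ and $\rho=\C=\B=1$. Put $e(t):=\frac12(1-(t-2)^2)$, and let $Z$ equal $0$ on $[0,1]$, $e/2$ on $[1,2]$ and $\frac14$ on $[2,3]$. Then
\[
u=e\sin x-x,\quad z=Z\cos x-1,\quad q=1+(e-2Z)\cos x,\quad f=(e-Z-1)\sin x
\]
solve the state equation with the corresponding initial data. Condition (I) holds with $\vartheta_j\equiv j$. Take $\Xad=\Xc=\R f$ with $\|f\|_{\Xc}=1$, and an objective, for instance of tracking type, whose gradient at $y$ is
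\[
\psi=\mathbf 1_{\{t>2\}}\big((t-3)\sin x,\cos x,-\cos x\big).
\]
For $\nu\in\R$ define
\begin{align*}
\varphi^\nu&:=\mathbf 1_{\{t>2\}}(3-t)(0,\cos x,-\cos x)+\nu\mathbf 1_{\{t<1\}}\big(\sin(t-1)\sin x,-\cos(t-1)\cos x,\cos x\big),\\
m^\nu&:=(\mathbf 1_{\{t<2\}}+\nu\mathbf 1_{\{t<1\}})\cos x .
\end{align*}
The function $\varphi^\nu+P^*m^\nu$ is continuous in time and vanishes at $T$, and differentiation shows that \eqref{eq:adj} holds.

Let $(k,\eta)\in\KK$, for any branch. Since the segments and flows which define $\KK$ stay in the graph of $A$, we have $k=0$ for $t\in[1,2]$ and $\eta=0$ for $t\notin[1,2]$. Thus $(m^\nu,\dot k)=0=(P\varphi^\nu,\eta)$, which gives \eqref{eq:tan} and the inequality on $\BB$. In \eqref{eq:E}, equality holds for $t>2$. For $t<2$ the right-hand side is $\pi/4$, and the left-hand side is at most $\nu^2\pi/4$. So \eqref{eq:sign} holds for all branches simultaneously if $|\nu|\le1$.

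For $\nu=0$ the conservation law holds as well. To see this, integrate $\varphi^0\cdot\DD(s\dot y)$ by parts over $(2,3)\times\Omega$, and note that $\varphi^0\cdot\dot y=(3-t)\dot q\cos x$ vanishes at $t=2$ and at $t=3$. Theorem~\ref{thm:main} and \eqref{eq:Fprime} now give $F'(f)f=\alpha>0$, so $f$ is not stationary. On the other hand,
\[
(\varphi^\nu_1,f)=\nu\beta_0,\qquad\beta_0:=\frac\pi4\int_0^1(e(t)-1)\sin(t-1)\,dt>0 .
\]
If $\alpha\le\beta_0$, the choice $\nu=-\alpha/\beta_0$ therefore satisfies all of \eqref{eq:sys} except \eqref{eq:cons}.

\paragraph{A jump under loading}
Let $\Omega=(0,\ell)$, $\Gamma_D=\{0\}$ and $K=[-\gamma,\gamma]$. Let $X(t)=x_0+ct$ with $c_p<c<c_e$ stay in $\Omega$ on $[0,T]$. Put
\[
z=(X-x)_+^3,\qquad q=\gamma-\gamma\frac{(x-X)_+^3}{(\ell-X)^3},\qquad\sigma=q+\B z,\qquad u=\int_0^x(\C^{-1}\sigma+z).
\]
This is the state of the Lipschitz control $f=\rho\ddot u-\partial_x\sigma$. By \eqref{eq:kappa}, $X$ is a loading front with $\kappa<0$, so (II) and (III) hold. The same profiles of $z$, $q$ and $\sigma$, taken as functions of the radius and multiplied by $\sqrt2\,e_r\odot e_\theta$, describe the torsion of a planar annulus clamped at its inner circle. With scalar $\C,\B$, and with $2\rho$ in place of $\rho$ in \eqref{eq:kappa}, this is an instance of (II) for $d=2$.

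We return to the rod and choose $0\ne\mu\in C_c^\infty(X(0),X(T))$. On the elastic side set
\[
m=-\mu(x),\qquad\varphi=N^{-1}P^*\mu(x),\qquad\psi=-\Lambda(1)\partial_x\varphi ,
\]
and let all three vanish on the plastic side. Then $N\varphi+P^*m$ does not jump, which gives \eqref{eq:adj}. Every tangent field satisfies $V(q)=0$ on the front and $W(q,\dot z)=0$ on the elastic side, which gives \eqref{eq:tan}. Finally, $\varphi^{el}\cdot N\dot y=\mu\dot q=0$ on the front, which gives \eqref{eq:cons}. By Theorem~\ref{thm:main}, $\varphi$ is the unique adjoint state for any objective with gradient $\psi$, and it jumps at a loading front. Hence the conservation law cannot be replaced by the requirement that the adjoint state be continuous under loading.

\end{document}
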